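# Optimal Total Variation Bounds on Accuracy under Equalized Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong and Tandon bounded the accuracy of binary classifiers that satisfy approximate equalized odds across two groups, using the total variation distance between the classes within each group. We give the best possible bound of this kind for binary labels and any number of groups. It is explicit, and one distribution attains it at every fairness budget. For any positive budget and unbalanced classes, it is strictly smaller than the earlier bound. We then allow any number of classes. With budget $\epsilon$, every classifier has error at least $E-\sqrt{2\epsilon E}-\epsilon$, where $E$ is computed from spanning trees of the classes whose edges may come from different groups. This follows from a family of linear inequalities, all of which we show to be sharp. In particular, the linear dependence on the budget gives way to a square-root law when there are many classes, and the constant $\sqrt2$ is optimal.

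## I. Introduction

Classifiers that inform decisions about people are often required to make similar mistakes in all demographic groups. Equalized odds (EO) [2] expresses this by asking that, given the true label, the prediction have nearly the same distribution in every group. Before training a model, it is useful to know how much accuracy this requirement leaves available.

Zhong and Tandon [1] gave an answer that uses only a few statistics of the data. Consider two classes with priors $\alpha_{\min}\le\alpha_{\max}$ and two groups with proportions $\beta_a,\beta_b$. Let $d_z$ be the total variation (TV) distance between the classes within group $z$. Their main theorem states that every classifier with EO budget $\epsilon$ satisfies

$$\mathrm{Acc}(f)\le \alpha_{\max}+\min_{z\in\{a,b\}}\{\alpha_{\min}d_z+(1-\beta_z)\epsilon\}. \tag{1}$$

Thus the hardest group limits the accuracy, and the limit relaxes linearly in the budget.

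*Overview of related work:* Tradeoffs under demographic parity are studied in [3]. For EO, the optimal classifier is understood when the whole distribution is given, both for binary labels [2], [4] and for several classes [5], [6]. Wang et al. [7] characterize the frontier through Blackwell's comparison of experiments and approximate it by convex programs. Sharma et al. [8] estimate the frontiers for demographic parity and equal opportunity from soft labels. These descriptions use posterior probabilities, and they do not give the optimal bound in terms of a few distances. A different error bound, for exact EO, uses base rates and the classifier's selection rates [9]. To our knowledge, (1) is the best previous bound in terms of within-group TV distances.

***Main Contributions.***

1. For binary labels and any number of groups, we find the largest accuracy compatible with the law of the label and group, the distances $d_z$, and the budget (Theorem 1). For $\epsilon>0$, it equals (1) only when the classes are balanced and $2\epsilon\le|d_a-d_b|$ (Corollary 1).
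2. We prove a bound for any numbers of classes and groups and any priors (Theorem 2). Both lessons of (1) change. Confusions from different groups accumulate along a spanning tree, and the budget enters through its square root.
3. We show that this bound is exact at $\epsilon=0$ for balanced classes, that its constants are optimal, and that the square root is needed even for two groups (Theorem 3).

Several tools are borrowed. Optimizing over confusion matrices follows [2], [7], [10]. The extremal role of erasure channels is classical; see [11]. Spanning trees enter as in the Hunter–Worsley inequality [12], [13], from which the case $\epsilon=0$ of Theorem 2 can also be derived. Cutting a tree at periodic depths is Baker's shifting technique [14]. The main new steps are the inequalities for $\epsilon>0$ and the constructions that match them.

## II. Preliminaries and Problem Statement

Let $X$ be the features, $Y\in\{0,\dots,K-1\}$ the label, and $Z$ a group attribute with finitely many values. Our bounds hold even if the classifier $f$ is randomized and observes $Z$. Our matching examples use deterministic classifiers that see only a real-valued $X$ with a density, as in [1].

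*Notation:*

- $\pi_{yz}=\mathbb P(Y=y,Z=z)>0$, $\alpha_y=\mathbb P(Y=y)$, and $\beta_z=\mathbb P(Z=z)$.
- $P_y^z$ is the law of $X$ given $Y=y,Z=z$, and $d^z(y,y')=d_{TV}(P_y^z,P_{y'}^z)$.
- $Q_y^z(j)=\mathbb P(f=j\mid Y=y,Z=z)$. We call $Q_y^z$ the *row* of class $y$ in group $z$.
- $\mathrm{Acc}(f)=\mathbb P(f=Y)$ and $\mathrm{Err}(f)=1-\mathrm{Acc}(f)$.
- $x_+=\max(x,0)$, and $\delta_y$ is the point mass at $y$.

Recall that $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. On a finite set, it equals $1-\sum_j\min(P(j),Q(j))$.

**Definition 1 (Approximate Equalized Odds).** A classifier satisfies $\epsilon$-EO if $|Q_y^z(j)-Q_y^{z'}(j)|\le\epsilon$ for all $y,j,z,z'$.

This is the definition used in [5], [7]. For two classes and two groups, it agrees with [1].

**Problem Statement.** Given the probabilities $\pi_{yz}$, the distances $d^z(y,y')$, and the budget $\epsilon$, how accurate can an $\epsilon$-EO classifier be?

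The following standard observation reduces the problem to one about rows.

**Lemma 1.** Every classifier satisfies $d_{TV}(Q_y^z,Q_{y'}^z)\le d^z(y,y')$. Conversely, for any $\pi$, every family of probability vectors $(Q_y^z)$ on the labels is the family of rows of some classifier, on a distribution with $d^z(y,y')=d_{TV}(Q_y^z,Q_{y'}^z)$.

*Proof.* The first claim is data processing within group $z$. For the second, draw $J\sim Q_Y^Z$ and an independent $U$ uniform on $[0,1)$. Set $X=J+U$ and $f(X)=\lfloor X\rfloor$. ∎

## III. Main Results and Discussion

We begin with binary labels. Write

$$d_z=d^z(0,1),\qquad \mu_z=\min(\pi_{0z},\pi_{1z}),\qquad \nu_z=|\pi_{0z}-\pi_{1z}|,$$

and let $d_{\min}=\min_z d_z$.

**Theorem 1 (Optimal Bound for Binary Labels).** Let $K=2$. Every $\epsilon$-EO classifier satisfies

$$\mathrm{Acc}(f)\le \overline{\mathrm{Acc}}(\epsilon):=\alpha_{\max}+\max_{0\le s\le\min(1,\,d_{\min}+2\epsilon)}G(s),$$

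where

$$G(s)=\alpha_{\min}s-\sum_z\big[\mu_z(s-d_z)_++\nu_z(s-d_z-\epsilon)_+\big].$$

For every choice of $(\pi_{yz})$ and $d_z\in[0,1]$, there is one distribution with exactly these statistics on which the bound is attained for every $\epsilon\ge0$.

**Remark 1.** The maximizer is a truncated quantile. Place weight $\mu_z$ at $d_z$ and weight $\nu_z$ at $d_z+\epsilon$. Let $q$ be the first point at which the cumulative weight reaches $\alpha_{\min}$. The right derivative of $G$ is $\alpha_{\min}$ minus the cumulative weight, so the maximum is at $s=\min(1,d_{\min}+2\epsilon,q)$.

*Proof of Theorem 1.* Relabel the classes so that $\alpha_1\le\alpha_0$. Put $t_z=Q_1^z(1)$ and $u_z=Q_0^z(1)$, so that

$$\mathrm{Acc}(f)=\alpha_0+\sum_z(\pi_{1z}t_z-\pi_{0z}u_z).$$

Let $t=\max_z t_z$, $u=\min_z u_z$ and $s=t-u$. By EO, $x_z=t-t_z$ and $w_z=u_z-u$ lie in $[0,\epsilon]$. Since $\alpha_1t-\alpha_0u\le\alpha_1s$,

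$$\mathrm{Acc}(f)\le\alpha_0+\alpha_1s-\sum_z(\pi_{1z}x_z+\pi_{0z}w_z). \tag{2}$$

If $s<0$, this is at most $\alpha_0=\alpha_0+G(0)$. Assume therefore that $s\ge0$.

Lemma 1 gives $s-x_z-w_z\le d_z$. Hence $s\le\min(1,d_{\min}+2\epsilon)$ and $x_z+w_z\ge g_z:=(s-d_z)_+$. Each of $x_z,w_z$ is then at least $(g_z-\epsilon)_+$, so

$$\pi_{1z}x_z+\pi_{0z}w_z\ge\mu_zg_z+\nu_z(g_z-\epsilon)_+. \tag{3}$$

Substituting (3) into (2) proves the bound.

For attainment, give each group three unit intervals $I_0^z,I_1^z,I_*^z$, with all intervals disjoint, and set

$$P_y^z=d_z\,\mathrm{Unif}(I_y^z)+(1-d_z)\,\mathrm{Unif}(I_*^z).$$

The distance within group $z$ is exactly $d_z$.

Fix $\epsilon$ and a maximizer $s$, and note that $g_z\le2\epsilon$. Set whichever of $x_z,w_z$ has the larger coefficient in (3) equal to $(g_z-\epsilon)_+$, and set the other equal to $\min(g_z,\epsilon)$. Put $t_z=s-x_z$ and $u_z=w_z$. These rates satisfy $\epsilon$-EO and give accuracy $\alpha_0+G(s)$. They also satisfy $0\le u_z\le t_z\le1$ and $t_z-u_z=\min(s,d_z)$.

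To realize them, let $h_z=\min(u_z,1-d_z)$. Then $0\le u_z-h_z\le t_z-h_z\le d_z$. Predict 1 on subintervals of $I_*^z$, $I_0^z$ and $I_1^z$ that carry conditional masses $h_z$, $u_z-h_z$ and $t_z-h_z$, respectively. ∎

**Corollary 1.** For two groups, $\overline{\mathrm{Acc}}(\epsilon)$ never exceeds the right side of (1). For $\epsilon>0$, the two are equal if and only if $\alpha_0=\alpha_1$ and $2\epsilon\le|d_a-d_b|$.

*Proof.* Take a classifier attaining Theorem 1, with $\alpha_1\le\alpha_0$. For either ordering $z,z'$ of the groups,

$$\mathrm{Acc}(f)-\alpha_0=\alpha_1(t_z-u_z)-(\alpha_0-\alpha_1)u_z+\pi_{1z'}(t_{z'}-t_z)+\pi_{0z'}(u_z-u_{z'}).$$

The four terms are at most $\alpha_1d_z$, $0$, $\pi_{1z'}\epsilon$ and $\pi_{0z'}\epsilon$. This gives (1).

Equality requires all four estimates to be tight for some $z$. Then $u_z\ge\epsilon>0$, which forces $\alpha_0=\alpha_1$. Also $d_{z'}\ge t_{z'}-u_{z'}=d_z+2\epsilon$. Conversely, under these two conditions $s=d_z+2\epsilon$ is admissible. Since $2\mu_z+\nu_z=\beta_z$, it gives $G(s)=d_z/2+(1-\beta_z)\epsilon$. ∎

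We now turn to an arbitrary number of classes. Define the *overlap* of two distinct classes by

$$c(y,y')=1-\min_z d^z(y,y').$$

For a nonempty set $S$ of classes, let $\tau(S)$ be the largest total overlap of a spanning tree on $S$. Set

$$S_t=\{y:\alpha_y>t\},\qquad E=\int_0^{\alpha_{\max}}\tau(S_t)\,dt.$$

Computing $E$ takes at most $K$ maximum spanning trees. For balanced classes, $E=\tau(\{0,\dots,K-1\})/K$. For $K=2$, $E=\alpha_{\min}(1-d_{\min})$, which is the error bound given by (1) at $\epsilon=0$.

**Theorem 2 (Spanning Tree Bound).** Let $\bar\epsilon=(1-\alpha_{\max})\epsilon$. For any numbers of classes and groups, every $\epsilon$-EO classifier satisfies

$$\mathrm{Err}(f)\ge\Big(1-\frac1L\Big)\Big(E-\Big(1+\frac L2\Big)\bar\epsilon\Big)\quad\text{for every integer }L\ge1. \tag{4}$$

In particular,

$$\mathrm{Acc}(f)\le1-E+\sqrt{2\epsilon E}+\epsilon. \tag{5}$$

In addition,

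$$\mathrm{Acc}(f)\le1-E+(1+K/2)\bar\epsilon. \tag{6}$$

**Remark 2.** Each edge of a tree uses the group in which its two classes are hardest to separate. Hence $E$ can be close to 1 even when every group, taken alone, can be classified almost perfectly. Section IV gives an example.

**Remark 3.** The theorem remains valid when the distances are replaced by upper bounds, because its proof uses them only through the inequality in Lemma 1. An unknown distance can be replaced by 1.

*Proof of Theorem 2.* Let $Q_y=\sum_z(\pi_{yz}/\alpha_y)Q_y^z$ and $e_y=1-Q_y(y)$. Then $\mathrm{Err}(f)=\sum_y\alpha_ye_y$. By EO and convexity, $|Q_y(j)-Q_y^z(j)|\le\epsilon$ for all $y,j,z$.

*Step 1: One rooted tree.* Let $T$ be a tree on $n$ classes, with root $o$, depth function $r$, and total overlap $c(T)$. We claim that

$$\sum_{y\in T}e_y\ge c(T)-\epsilon\sum_{j\in T\setminus\{o\}}(r(j)+1). \tag{7}$$

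For $y\ne o$, let $y^-$ be its parent, and let $z(y)$ be a group attaining the minimum in $c(y,y^-)$. Let $D_y$ consist of $y$ and its descendants. By Lemma 1,

$$Q_y^{z(y)}(D_y)-Q_{y^-}^{z(y)}(D_y)\le1-c(y,y^-). \tag{8}$$

Sum (8) over $y\neq o$ and collect the terms by predicted label $j$. If the path to $j$ is $o=y_0,\dots,y_r=j$, these terms add up to

$$Q_j^{z(j)}(j)-Q_o^{z(y_1)}(j)+\sum_{i=1}^{r-1}\big[Q_{y_i}^{z(y_i)}(j)-Q_{y_i}^{z(y_{i+1})}(j)\big].$$

Each bracket is at least $-\epsilon$. Replacing the first two rows by their averages costs at most $2\epsilon$. The expression is therefore at least $1-e_j-Q_o(j)-(r+1)\epsilon$. Since $\sum_{j\ne o}Q_o(j)\le e_o$, we obtain

$$(n-1)-\sum_{y\in T}e_y-\epsilon\sum_{j\ne o}(r(j)+1)\le(n-1)-c(T),$$

which is (7).

*Step 2: Periodic cuts.* Let $T$ attain $\tau(S)$, and root it at any vertex $o$. For $k\in\{0,\dots,L-1\}$, delete each edge whose lower endpoint has depth congruent to $k$ modulo $L$. Root each component at its top vertex, apply (7) to it, and sum over the components.

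A vertex $j\ne o$ has depth at most $(r(j)-k)\bmod L$ in its component. Its penalty in (7) is $0$ at depth $0$ and $(i+1)\epsilon$ at depth $i\ge1$. Averaged over $k$, its penalty is thus at most

$$\frac{\epsilon}{L}\sum_{i=1}^{L-1}(i+1)=\Big(1-\frac1L\Big)\Big(1+\frac L2\Big)\epsilon.$$

Each edge is deleted for exactly one value of $k$. Averaging over $k$ therefore gives

$$\sum_{y\in S}e_y\ge\Big(1-\frac1L\Big)\Big(\tau(S)-\Big(1+\frac L2\Big)\epsilon(|S|-1)\Big). \tag{9}$$

*Step 3: Priors.* Apply (9) to $S_t$ and integrate over $0\le t<\alpha_{\max}$. The left side integrates to $\mathrm{Err}(f)$, and $|S_t|-1$ integrates to $1-\alpha_{\max}$. This proves (4).

For (6), make no cuts and root $T$ at a center, so that all depths are at most $K/2$. Then integrate (7) in the same way.

Finally, (4) implies $\mathrm{Err}(f)\ge E-E/L-(L+1)\epsilon/2$. For $\epsilon,E>0$, the choice $L=\lceil\sqrt{2E/\epsilon}\,\rceil$ gives (5). The case $\epsilon=0$ follows from (6), and the case $E=0$ is trivial. ∎

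We next show that these estimates are sharp. For $\epsilon>0$, (4) implies $\mathrm{Err}(f)/\epsilon\ge\varphi(E/\epsilon)$, where

$$\varphi(\rho)=\max_{L\in\{1,2,\dots\}}\ell_L(\rho),\qquad \ell_L(\rho)=\Big(1-\frac1L\Big)\Big(\rho-1-\frac L2\Big).$$

The function $\varphi$ is continuous, vanishes on $[0,2]$, and is strictly increasing on $[2,\infty)$.

**Theorem 3 (Optimality of the Spanning Tree Bound).**

(i) Fix $\pi$ and a symmetric table of numbers $d^z(y,y')\in[0,1]$, and compute $c$ and $E$ from them. Suppose that the classes are balanced, or that $c(y,y'')\ge\min(c(y,y'),c(y',y''))$ for all distinct $y,y',y''$. Then some distribution whose distances are at most those in the table admits a $0$-EO classifier with error $E$.

(ii) For every $\rho\ge2$, there is a sequence of distributions with balanced classes, budgets $\epsilon>0$, and $\epsilon$-EO classifiers along which

$$E/\epsilon\to\rho\qquad\text{and}\qquad\mathrm{Err}(f)/\epsilon\to\varphi(\rho).$$

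(iii) Let $\gamma\in(0,1]$, let $n\ge1$ be an integer, and let $K\ge2n+2$ be even. For two groups and any $\pi$ with balanced classes, there are a distribution and an $\epsilon$-EO classifier with

$$\epsilon=\frac{\gamma}{n(n+1)},\qquad E=\gamma\Big(1-\frac1K\Big),\qquad\mathrm{Err}(f)=\gamma\Big(1-\frac1{n+1}\Big).$$

**Remark 4.** By (ii), $\varphi$ cannot be replaced by a continuous function that is larger at any point of $[2,\infty)$. The arithmetic-geometric mean inequality gives $\varphi(\rho)\le\rho-\frac12-\sqrt{2(\rho-1)}$ there. Letting $\rho$ grow shows that $\sqrt2$ in (5) cannot be lowered, even if the last term is replaced by any fixed multiple of $\epsilon$.

**Remark 5.** In (iii), letting $K\to\infty$ gives $E\to\gamma$ and $E-\mathrm{Err}(f)\to\sqrt{\epsilon\gamma\, n/(n+1)}$. The square root is therefore needed with two groups and at every level of $E$. Taking $K=2n+2$ instead gives $E-\mathrm{Err}(f)=(K-2)\epsilon/4$. Hence the slope in (6) must grow linearly with $K$.

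*Proof of Theorem 3.* By Lemma 1, it suffices to construct rows.

*(i)* For $s\in[0,1)$, let $\Gamma_s$ be the graph joining the pairs with $c(y,y')>s$. Draw $s$ uniformly, independently of $(Y,Z)$. Predict the most probable class in the component of $Y$ in $\Gamma_s$, breaking ties by index.

The rows do not depend on the group. Classes $y,y'$ receive the same prediction whenever $s<c(y,y')$. Their rows are therefore within distance $1-c(y,y')\le d^z(y,y')$.

Let $\kappa_s(S)$ be the number of components of the subgraph of $\Gamma_s$ induced on $S$. Exactly $\kappa_s(S_t)$ components of $\Gamma_s$ meet $S_t$. Indeed, under the first hypothesis $S_t$ contains all classes, and under the second every component is a clique. Thus

$$\mathrm{Acc}(f)=\int_0^1\sum_{C}\max_{y\in C}\alpha_y\,ds=\int_0^{\alpha_{\max}}\!\!\int_0^1\kappa_s(S_t)\,ds\,dt,$$

where $C$ ranges over the components of $\Gamma_s$.

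By Kruskal's algorithm [15], a maximum spanning tree on $S$ has exactly $|S|-\kappa_s(S)$ edges of weight greater than $s$. Hence $\int_0^1\kappa_s(S)\,ds=|S|-\tau(S)$, and $\mathrm{Acc}(f)=1-E$.

*(ii)* First let the classes be the vertices of a complete $B$-ary tree of height $H\ge1$, with $N=B^H$ leaves. Use one group for each edge, and let $Y$ and $Z$ be independent and uniform. Let $\Lambda_y$ be the set of leaves in the subtree rooted at $y$. Choose $0<\epsilon\le1/(2HN)$ and put

$$a_i=\frac\epsilon B+i\epsilon\Big(1-\frac1B\Big),\qquad 0\le i\le H.$$

Then $a_1=\epsilon$ and $Na_i\le1/2$.

Each class has a default row. For a leaf $y$, it is $\delta_y$. For an internal vertex $y$ at depth $i$, it puts mass $a_i$ on each label in $\Lambda_y$ and the remaining mass, at least $1/2$, on $y$.

Consider the group of the edge from a vertex $y$ at depth $i$ to its child $v$. In this group all rows are the defaults, with two exceptions:

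- The row of $y$ puts $a_{i+1}$ on each label in $\Lambda_v$ and $a_{i+1}-\epsilon\ge0$ on each label in $\Lambda_y\setminus\Lambda_v$. Its mass on $y$ is unchanged. The total is still 1, because $a_{i+1}-\epsilon(1-1/B)=a_i$.
- If $v$ is a leaf, its row is $(1-\epsilon)\delta_v+\epsilon\delta_y$.

Across groups, the entries on $\Lambda_y$ in the row of $y$ lie in $[a_{i+1}-\epsilon,a_{i+1}]$, and its other entries are constant. The entries in the row of a leaf change by at most $\epsilon$. Thus $\epsilon$-EO holds.

In the group of the edge $\{y,v\}$, the rows of $y$ and $v$ both put at least $a_{i+1}$ on each label in $\Lambda_v$. If $v$ is a leaf, they also both put at least $\epsilon$ on $y$. At each depth, the sets $\Lambda_v$ partition the leaves. Summing the overlaps over edges, and the errors over classes within any one group, gives

$$KE\ge N\Big(\epsilon+\sum_{i=1}^Ha_i\Big),\qquad K\,\mathrm{Err}(f)\le\epsilon+N\sum_{i=0}^{H-1}a_i.$$

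As $B\to\infty$, we have $N/K\to1$ and $a_i/\epsilon\to i$. Therefore

$$\liminf\frac E\epsilon\ge\rho_H:=1+\frac{H(H+1)}2,\qquad\limsup\frac{\mathrm{Err}(f)}\epsilon\le\eta_H:=\frac{H(H-1)}2.$$

Since $\rho_1=2$, every $\rho\ge2$ equals $(1-\lambda)\rho_H+\lambda\rho_{H+1}$ for some $H\ge1$ and $\lambda\in[0,1]$. Apply the construction to a forest of trees of heights $H$ and $H+1$, again with one group per edge. Use the common budget $\epsilon=1/(2(H+1)B^{H+1})$. Choose the numbers of trees so that the fraction of leaves in the taller trees tends to $\lambda$.

Overlaps are nonnegative, so extending the forest to a spanning tree cannot reduce its weight. Direct substitution shows that the line $\ell_{H+1}$ passes through $(\rho_H,\eta_H)$ and $(\rho_{H+1},\eta_{H+1})$. Hence

$$\liminf E/\epsilon\ge\rho,\qquad\limsup\mathrm{Err}(f)/\epsilon\le\ell_{H+1}(\rho)\le\varphi(\rho).$$

Theorem 2 gives $\varphi(E/\epsilon)\le\mathrm{Err}(f)/\epsilon$. Since $\varphi$ is continuous and strictly increasing on $[2,\infty)$, both limits follow.

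*(iii)* Arrange the classes on a cycle and assign its edges alternately to the two groups. For an edge $e$, let $\mathrm{dist}(j,e)$ be the cyclic distance from $j$ to the nearer endpoint of $e$, and set

$$R_e(j)=\frac{(n-\mathrm{dist}(j,e))_+}{n(n+1)}.$$

Each distance $0,\dots,n-1$ occurs twice, so $R_e$ is a probability vector. Its largest entry is $1/(n+1)$, attained at the endpoints of $e$. Let

$$Q_y^z=(1-\gamma)\delta_y+\gamma R_e,$$

where $e$ is the unique edge of group $z$ containing $y$.

For adjacent edges, the vectors $R_e$ differ by at most $1/(n(n+1))$ in each entry, so $\epsilon$-EO holds. Every row has error $\gamma(1-1/(n+1))$. For $y\ne y'$,

$$\sum_j\min(Q_y^z(j),Q_{y'}^z(j))\le Q_{y'}^z(y)+1-Q_y^z(y)\le\gamma.$$

Equality holds when $\{y,y'\}$ is an edge $e$ of group $z$, since both rows then dominate $\gamma R_e$. A maximum spanning tree therefore has weight $(K-1)\gamma$. ∎

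## IV. Numerical Examples

The values below are direct evaluations of the formulas and involve no estimation from data.

*a) Binary labels.* Take $\alpha_1=0.1$, two equally likely groups independent of the label, $d_a=0.2$ and $d_b=0.6$.

| Budget $\epsilon$ | 0 | 0.05 | 0.1 | 0.2 |
|---|---|---|---|---|
| Bound (1) | 0.92 | 0.945 | 0.97 | 1.02 |
| Theorem 1 (attained) | 0.92 | 0.9225 | 0.925 | 0.93 |

Over this range, (1) rises ten times as fast as the optimal bound.

*b) Many classes.* Take 100 balanced classes and 99 groups independent of the label. In group $z\in\{1,\dots,99\}$, classes $z-1$ and $z$ have the same feature distribution, and all other pairs have disjoint supports. Each group alone can be classified with accuracy $0.99$. However, the confused pairs form a spanning path, so $E=0.99$.

| Budget $\epsilon$ | 0 | 0.01 | 0.05 | 0.1 |
|---|---|---|---|---|
| Choice of $L$ in (4) | $L\to\infty$ | 14 | 6 | 4 |
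| Accuracy is at most | 0.01 | 0.155 | 0.34 | 0.481 |

## V. Conclusion

For binary labels, we determined the largest accuracy that the within-group TV distances permit under equalized odds, for every budget and any number of groups. For many classes, we proved a spanning tree bound with a square-root dependence on the budget and optimal universal constants.

For $K\ge3$, we do not claim that the bound is attained for every individual table of distances, prior and budget. The examples that match its constants use growing numbers of classes and groups. Finding the best constants when either number is fixed remains open.
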